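# A SHORT CONVERGENCE PROOF FOR THE AUGMENTED LAGRANGIAN METHOD APPLIED TO MATHEMATICAL PROGRAMS WITH SWITCHING CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Li and Yang gave two convergence theorems for the safeguarded augmented Lagrangian method (ALM) applied to the mathematical program with switching constraints (MPSC). We derive both from one elementary lemma on limits of cones, which is proved in full. A feasible accumulation point is strongly stationary if it satisfies the MPSC relaxed constant positive linear dependence condition and the switching multipliers are bounded along a subsequence converging to it. It is weakly stationary, with no assumption on the multipliers, if it satisfies the MPSC Mangasarian–Fromovitz constraint qualification; the original theorem assumed linear independence. The proofs allow subproblem errors that tend to zero. They are short because the gradient of a switching product is split into two terms only when both factors vanish at the limit.

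2020 *Mathematics Subject Classification.* 90C26; 90C30.

*Key words and phrases.* Switching constraints; augmented Lagrangian method; constraint qualification; stationarity.

## 1. Introduction.

Given continuously differentiable functions $f,g_i,h_j,G_t,H_t:\mathbb R^n\to\mathbb R$, we study the mathematical program with switching constraints (MPSC)

$$
\begin{array}{ll}
\min & f(x)\\
\text{s.t.} & g_i(x)\le 0,\quad i=1,\dots,m,\\
& h_j(x)=0,\quad j=1,\dots,p,\\
& \Phi_t(x):=G_t(x)H_t(x)=0,\quad t=1,\dots,l.
\end{array}\tag{1}
$$

Its feasible set is denoted by $\mathcal X$. Where $G_t$ and $H_t$ both vanish, so does $\nabla\Phi_t$. The classical linear independence and Mangasarian–Fromovitz constraint qualifications (LICQ and MFCQ) fail at such points.

Mehlitz [10] introduced weak (W-) and strong (S-) stationarity for (1), together with MPSC versions of LICQ and MFCQ. Li and Guo [9] added weaker conditions, including an MPSC version of the relaxed constant positive linear dependence condition (RCPLD) of [2]. Kanzow, Mehlitz and Steck [8] studied relaxation methods, among them a Scholtes-type scheme whose limits are W-stationary under MPSC-MFCQ. For complementarity constraints, the safeguarded augmented Lagrangian method (ALM) of [1] was analyzed under a tailored LICQ by Izmailov, Solodov and Uskov [7]. Andreani, Secchin and Silva [5] treated its bounded-multiplier case under a tailored RCPLD, and sequential optimality conditions followed in [3].

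The work closest to ours is that of Guo, Li and Yang [6]. Their Theorems 3.3 and 3.4 state that a feasible accumulation point of the ALM for (1) is

- S-stationary under MPSC-RCPLD, if the switching multipliers are bounded along a subsequence converging to that point;
- W-stationary under MPSC-LICQ, if the norms of the switching multipliers tend to infinity.

Their proofs replace each switching multiplier by separate multipliers for $G_t$ and $H_t$, and then show that the unwanted ones tend to zero. For the second theorem this takes a comparison of growth rates with the penalty parameter and a contradiction argument. Two lemmas are imported from [2, 7].

We avoid this replacement. If the switching multipliers are bounded, the whole switching term converges along a subsequence and can be set aside. In general, when only one factor of $\Phi_t$ vanishes at the limit, we keep $\nabla\Phi_t$ as a single generator of a cone. No unwanted multipliers arise, and both theorems follow from one lemma applied to two different matrices. The second theorem is obtained under MPSC-MFCQ, with no assumption on the multipliers. No result is quoted in the proofs.

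The ingredients have precedents. Our cone lemma is a form of the known fact that RCPLD implies cone continuity [2, 4]. It rests on Carathéodory's elimination step and normalization, as in [2, 11]. Starting from a sparsest representation lets us do without a separate reduction lemma and without fixing an index set along a subsequence. Treating the gradient of a product as a perturbed multiple of the gradient of one factor goes back at least to Scholtes [12]. Our contribution is the resulting short proof of the two theorems.

Section 2 fixes the definitions, Section 3 contains the algorithm and the proofs, and Section 4 gives two examples on the role of the hypotheses.

## 2. Preliminaries.

Vector inequalities, maxima and minima are understood componentwise, and $[v]_i$ or $v_i$ is the $i$th entry of $v$. Families of gradients are indexed families, so repeated vectors count separately. For $x^*\in\mathcal X$, put

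$$
\begin{aligned}
&\mathcal I_h:=\{1,\dots,p\},\qquad \mathcal I_g^*:=\{i: g_i(x^*)=0\},\qquad \mathcal I_{GH}^*:=\{t: G_t(x^*)=H_t(x^*)=0\},\\
&\mathcal I_G^*:=\{t: G_t(x^*)=0\ne H_t(x^*)\},\qquad \mathcal I_H^*:=\{t: H_t(x^*)=0\ne G_t(x^*)\}.
\end{aligned}
$$

The product rule $\nabla\Phi_t=H_t\nabla G_t+G_t\nabla H_t$ gives

$$
\nabla\Phi_t(x^*)=\begin{cases}
H_t(x^*)\nabla G_t(x^*), & t\in\mathcal I_G^*,\\
G_t(x^*)\nabla H_t(x^*), & t\in\mathcal I_H^*,\\
0, & t\in\mathcal I_{GH}^*.
\end{cases}\tag{2}
$$

Let $A(x)$ be the matrix with columns $\nabla g_i(x)$, $i\in\mathcal I_g^*$, and write

$$
\begin{aligned}
\mathcal G(x;I_1,I_2,I_3)&:=\{\nabla h_j(x),\nabla G_r(x),\nabla H_t(x): j\in I_1,\ r\in I_2,\ t\in I_3\},\\
\mathcal G_S(x)&:=\mathcal G(x;\mathcal I_h,\mathcal I_G^*,\mathcal I_H^*),\\
\mathcal G_W(x)&:=\mathcal G(x;\mathcal I_h,\mathcal I_G^*\cup\mathcal I_{GH}^*,\mathcal I_H^*\cup\mathcal I_{GH}^*).
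\end{aligned}
$$

The following definitions are those of [9, 10]. In the first one we simply omit the multipliers that are required to be zero.

**Definition 2.1.** A point $x^*\in\mathcal X$ is *W-stationary* if
$$-\nabla f(x^*)\in\{A(x^*)u:u\ge0\}+\operatorname{span}\mathcal G_W(x^*).$$
It is *S-stationary* if this holds with $\mathcal G_S$ in place of $\mathcal G_W$.

**Definition 2.2.** Consider the columns of $A(x^*)$ together with $\mathcal G_W(x^*)$, where $x^*\in\mathcal X$. *MPSC-LICQ* means that these vectors are linearly independent. *MPSC-MFCQ* is the weaker condition that no nontrivial combination of them, with nonnegative coefficients on the columns of $A(x^*)$, is zero.

**Definition 2.3.** Let $x^*\in\mathcal X$, and let $\mathcal G(x^*;I_1,I_2,I_3)$ be a basis of $\operatorname{span}\mathcal G_S(x^*)$, with $I_1\subseteq\mathcal I_h$, $I_2\subseteq\mathcal I_G^*$ and $I_3\subseteq\mathcal I_H^*$. *MPSC-RCPLD* holds at $x^*$ if some neighborhood $U$ of $x^*$ has the following two properties.

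(i) The rank of $\mathcal G_S(x)$ is constant on $U$.

(ii) For $I_4\subseteq\mathcal I_g^*$ and $I_5,I_6\subseteq\mathcal I_{GH}^*$, consider the family formed by $\nabla g_i(x)$, $i\in I_4$, and $\mathcal G(x;I_1,I_2\cup I_5,I_3\cup I_6)$. Suppose that a nontrivial combination of it vanishes at $x=x^*$, with nonnegative coefficients on the $\nabla g_i$, and with at most one of $\nabla G_t,\nabla H_t$ having a nonzero coefficient for each $t\in\mathcal I_{GH}^*$. Then the family is linearly dependent for every $x\in U$.

Only the case $I_5=I_6=\emptyset$ of (ii) is used in the convergence proofs.

## 3. Augmented Lagrangian method.

For $\rho>0$ and $\mu=(\mu_g,\mu_h,\mu_o)\in\mathbb R^m\times\mathbb R^p\times\mathbb R^l$, let

$$
L_\rho(x,\mu):=f(x)+\frac1{2\rho}\Big(\|\max\{0,\mu_g+\rho g(x)\}\|^2+\|\mu_h+\rho h(x)\|^2+\|\mu_o+\rho\Phi(x)\|^2\Big).
$$

With $\varepsilon_k\equiv0$, the following method is Algorithm 3.1 of [6].

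**Algorithm 3.1.** Fix a bounded box $B\subset\mathbb R^m_+\times\mathbb R^p\times\mathbb R^l$, numbers $\rho_0>0$, $\theta\in[0,1)$, $\sigma>1$, and nonnegative tolerances $\varepsilon_k\to0$. For $k=0,1,\dots$, perform these steps.

*Step 1.* Pick $\bar\mu^k\in B$ and find $x^{k+1}$ with $\|\nabla_xL_{\rho_k}(x^{k+1},\bar\mu^k)\|\le\varepsilon_k$.

*Step 2.* Put
$$
\begin{aligned}
\mu_g^{k+1}&=\max\{0,\bar\mu_g^k+\rho_kg(x^{k+1})\},\qquad \mu_h^{k+1}=\bar\mu_h^k+\rho_kh(x^{k+1}),\qquad \mu_o^{k+1}=\bar\mu_o^k+\rho_k\Phi(x^{k+1}),\\
\beta^{k+1}&=\big\|\big(h(x^{k+1}),\ \Phi(x^{k+1}),\ \min\{\mu_g^{k+1},-g(x^{k+1})\}\big)\big\|_\infty .
\end{aligned}
$$

*Step 3.* Put $\rho_{k+1}=\rho_k$ if $k=0$ or $\beta^{k+1}\le\theta\beta^k$, and $\rho_{k+1}=\sigma\rho_k$ otherwise.

We need two lemmas. The first is the usual observation that inactive constraints drop out (cf. [1]), and it contains everything we use about the algorithm.

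**Lemma 3.1.** *Let $\{x^k\}$ be generated by Algorithm 3.1, and let $x^k\to x^*\in\mathcal X$ along an infinite set $K$. Then, along $K$,*

$$
b^k:=\sum_{i\in\mathcal I_g^*}[\mu_g^k]_i\nabla g_i(x^k)+\sum_{j=1}^p[\mu_h^k]_j\nabla h_j(x^k)+\sum_{t=1}^l[\mu_o^k]_t\nabla\Phi_t(x^k)\ \longrightarrow\ -\nabla f(x^*).\tag{3}
$$

*Proof.* Steps 1 and 2 give
$$
\nabla f(x^k)+b^k+\sum_{i\notin\mathcal I_g^*}[\mu_g^k]_i\nabla g_i(x^k)=\nabla_xL_{\rho_{k-1}}(x^k,\bar\mu^{k-1})\to0 .
$$
It remains to show that $[\mu_g^k]_i\to0$ along $K$ when $g_i(x^*)<0$. If $\rho_k\to\infty$, then $[\mu_g^k]_i=0$ for large $k\in K$, because $B$ is bounded. Otherwise $\rho_k$ is eventually constant, so $\beta^k\to0$ by Step 3. Then $\min\{[\mu_g^k]_i,-g_i(x^k)\}\to0$, while the second entry has a positive limit along $K$. Hence the first entry tends to zero along $K$. □

For a matrix-valued map $E$ with $n$ rows, define the cone
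$$
C_E(x):=\{A(x)u+E(x)v:\ u\ge0,\ v\text{ arbitrary}\}.
$$

**Lemma 3.2.** *Let $E$ be continuous, and let $E(x^*)$ have linearly independent columns. Suppose that the following holds for some neighborhood $U$ of $x^*$.*

(R) *If $A(x^*)u+E(x^*)v=0$ with $u\ge0$ and $(u,v)\neq0$, then for every $x\in U$ the columns of $E(x)$ and the gradients $\nabla g_i(x)$ with $u_i>0$ form a linearly dependent family.*

*If $x^k\to x^*$, $y^k\in C_E(x^k)$ and $y^k\to y$, then $y\in C_E(x^*)$.*

*Proof.* Write $y^k=A(x^k)u^k+E(x^k)v^k$, where $u^k\ge0$ has as few positive entries as possible. If $\{(u^k,v^k)\}$ has a convergent subsequence, its limit shows that $y\in C_E(x^*)$.

Otherwise $\|(u^k,v^k)\|\to\infty$. A subsequence of $(u^k,v^k)/\|(u^k,v^k)\|$ then tends to a unit vector $(u,v)$ with $u\ge0$ and $A(x^*)u+E(x^*)v=0$. Fix $k$ in this subsequence so large that $x^k\in U$, the columns of $E(x^k)$ are independent, and $u_i^k>0$ whenever $u_i>0$. By (R), there is $(u',v')\ne0$ such that
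$$
A(x^k)u'+E(x^k)v'=0,\qquad u_i'=0\ \text{ whenever }u_i^k=0 .
$$
The independence of the columns of $E(x^k)$ forces $u'\neq0$. Among the ratios $u_i^k/u_i'$ with $u_i'\ne0$, let $s$ be one of least absolute value. Then $(u^k-su',v^k-sv')$ also represents $y^k$, and $u^k-su'$ is nonnegative with fewer positive entries than $u^k$. This contradicts the choice of $u^k$. □

Each convergence theorem now comes down to a choice of $E$.

**Theorem 3.3.** *Let $\{x^k\}$ be generated by Algorithm 3.1, and let $x^k\to x^*\in\mathcal X$ along an infinite set $K$. If $\{\mu_o^k\}_{k\in K}$ is bounded and MPSC-RCPLD holds at $x^*$, then $x^*$ is S-stationary.*

*Proof.* Let $E(x)$ have the columns $\mathcal G(x;I_1,I_2,I_3)$ from Definition 2.3. They are independent at $x^*$, hence near $x^*$. By (i), they therefore form a basis of $\operatorname{span}\mathcal G_S(x)$ for $x$ near $x^*$. Property (ii), with $I_4=\{i:u_i>0\}$ and $I_5=I_6=\emptyset$, gives (R).

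Shrink $K$ so that $\mu_o^k\to\mu_o^*$. The first two sums in (3) add up to an element of $C_E(x^k)$ for large $k\in K$, and the third sum converges. Lemmas 3.1 and 3.2 yield
$$
-\nabla f(x^*)-\sum_{t=1}^l[\mu_o^*]_t\nabla\Phi_t(x^*)\in C_E(x^*).
$$
By (2), every $\nabla\Phi_t(x^*)$ lies in $\operatorname{span}\mathcal G_S(x^*)$, which is the range of $E(x^*)$. Hence $-\nabla f(x^*)\in C_E(x^*)$, which is S-stationarity. □

**Theorem 3.4.** *Let $x^*\in\mathcal X$ be an accumulation point of a sequence generated by Algorithm 3.1. If MPSC-MFCQ holds at $x^*$, in particular if MPSC-LICQ holds there, then $x^*$ is W-stationary.*

*Proof.* Let $E(x)$ have the columns
$$
\nabla h_j(x)\ \ (j\in\mathcal I_h),\qquad \nabla\Phi_t(x)\ \ (t\in\mathcal I_G^*\cup\mathcal I_H^*),\qquad \nabla G_t(x),\ \nabla H_t(x)\ \ (t\in\mathcal I_{GH}^*).
$$
By the product rule, the range of $E(x)$ contains every $\nabla\Phi_t(x)$, so $b^k\in C_E(x^k)$. By (2), the columns of $E(x^*)$ are the members of $\mathcal G_W(x^*)$, up to nonzero factors. MPSC-MFCQ thus shows that they are independent and that the premise of (R) is never satisfied. Lemmas 3.1 and 3.2, applied along a subsequence converging to $x^*$, give $-\nabla f(x^*)\in C_E(x^*)$, which is W-stationarity. □

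**Remark 3.5.** Under MPSC-LICQ, the hypothesis of [6, Theorem 3.4], even Lemma 3.2 is unnecessary. With $E$ as in the last proof, the matrix $M_k=[A(x^k)\ \ E(x^k)]$ tends along the subsequence to a matrix with independent columns. For large $k$, the coefficient vector of $b^k$ is therefore $(M_k^\top M_k)^{-1}M_k^\top b^k$. It converges, and its limit gives the required multipliers.

**Remark 3.6.** The last step in the proof of [6, Theorem 3.3] uses a lemma that requires linear independence at $x^*$, for gradients that were shown to be independent only at $x^k$. Property (ii) of MPSC-RCPLD is not invoked there. Lemma 3.2 supplies this step.

## 4. Examples.

In both examples $m=p=0$ and $l=1$, and we take $0\in B$ and $\bar\mu^k=0$. For each $\rho>0$ we exhibit a stationary point $x(\rho)$ of $L_\rho(\cdot,0)$ with $\Phi(x(\rho))\ne0$, and we set $x^{k+1}=x(\rho_k)$. Then $\rho_k\to\infty$. Indeed, otherwise $\rho_k$ and $\beta^k>0$ would both be eventually constant, contrary to Step 3.

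**Example 4.1.** The conclusion of Theorem 3.4 cannot be raised to S-stationarity, even under MPSC-LICQ. Take the problem of [6, Example 4.8], which comes from [8]:
$$
\min\ \tfrac12(x_1-1)^2+\tfrac12(x_2-1)^2\quad\text{s.t.}\quad x_1x_2=0 .
$$
Let $x(\rho)=(s,s)$, where $s>0$ solves $s+\rho s^3=1$. The iterates tend to the origin, where MPSC-LICQ holds. Since $\mathcal G_S(0)$ is empty and $\nabla f(0)\ne0$, the origin is not S-stationary.

**Example 4.2.** Without bounded multipliers, MPSC-RCPLD does not even ensure W-stationarity. Consider
$$
\min\ -x_2\quad\text{s.t.}\quad (x_1-x_2^2)(x_1+x_2^2)=0,
$$
and let $x(\rho)=(0,(4\rho)^{-1/7})$. The iterates tend to the origin, and $\mu_o^k=-1/(4[x^k]_2^3)\to-\infty$. The family $\mathcal G_S$ is empty and $\nabla G_1(0)=\nabla H_1(0)=(1,0)^\top\ne0$. So (i) is trivial and the premise of (ii) is never satisfied, and MPSC-RCPLD holds at the origin. However, $-\nabla f(0)=(0,1)^\top\notin\operatorname{span}\mathcal G_W(0)$.
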